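\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\relu}{\mathsf{ReLU}_{\tau}}
\newcommand{\st}{\mathsf{ST}_{\tau}}
\newcommand{\crelu}{\mathsf{CReLU}_{\tau,m}}
\newcommand{\cst}{\mathsf{CST}_{\tau,m}}
\newcommand{\E}{\mathbb{E}}
\newtheorem*{theorem}{Theorem}

\title{Edge-of-Chaos Stability of Sparsity Inducing Activations\\ from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Price, Daultry Ball, Lam, Jones and Tanner showed that, at the Edge of Chaos, the shifted ReLU and soft thresholding give the variance map of a wide network an unstable fixed point, and that clipping their magnitude makes it locally stable. We derive both statements, with the exact constants, from one identity. These activations satisfy $(\phi')^2=\phi'$, so Stein's lemma writes the slope of the correlation map as a Gaussian average of $x\phi(x)$. The slope of the variance map is the same average with the flat parts of $\phi$ left out. Stability is therefore decided by comparing two integrands pointwise. The proof needs no closed form for the variance map, no second derivative of $\phi$, and no boundary terms at its kinks.
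\end{abstract}

\section{Introduction}

A hidden unit whose output is zero can be skipped in the next matrix product. Activation functions that return zero most of the time therefore offer a way to reduce the cost of a deep network, provided that the network can still be initialized so that signals survive many layers. The usual setting for this question is the feedforward network
\[
h^l=W^lx^{l-1}+b^l,\qquad x^l=\phi(h^l),\qquad l=1,\dots,L,
\]
of width $N$, with independent $\mathcal N(0,\sigma_w^2/N)$ weights and $\mathcal N(0,\sigma_b^2)$ biases, where $\sigma_w>0$. As $N\to\infty$ the entries of $h^l$ become $\mathcal N(0,q^l)$, and $q^l$ follows a scalar recursion \citep{poole,lee}. The same recursion appears for convolutional networks with many channels \citep{xiao}. \citet{price} found that two natural sparsifying activations make this recursion unstable, and that clipping repairs it. This note gives a short proof of their result.

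\subsection{Main Results}\label{sec:main}

Throughout, $X\sim\mathcal N(0,q)$ has density $p_q(x)=e^{-x^2/2q}/\sqrt{2\pi q}$, and $\Phi$ is the standard normal distribution function. Put
\[
V(q)=\sigma_w^2\,\E[\phi(X)^2]+\sigma_b^2,\qquad \chi(q)=\sigma_w^2\,\E[\phi'(X)^2].
\]
The recursion is $q^{l+1}=V(q^l)$. An initialization is on the Edge of Chaos (EoC) at $q^*>0$ if
\[
V(q^*)=q^*\qquad\text{and}\qquad\chi(q^*)=1.
\]
Here $\chi(q^*)$ is the slope of the correlation map at $1$, usually written $\chi_1$; see App.~\ref{app:eoc}. For a threshold $\tau\ge0$ and a clipping level $0<m<\infty$, the four activations are
\begin{align*}
\relu(x)&=(x-\tau)_+, & \st(x)&=\operatorname{sign}(x)\,(|x|-\tau)_+,\\
\crelu(x)&=\min\{(x-\tau)_+,m\}, & \cst(x)&=\operatorname{sign}(x)\min\{(|x|-\tau)_+,m\}.
\end{align*}
Let $\kappa=1$ for the two on the left and $\kappa=2$ for the two on the right. The result to be proved is stated in running text in Secs.~1.1, 2 and 3 of \citet{price}, and we collect it as follows.

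\begin{theorem}[\citealp{price}]\leavevmode
\begin{enumerate}
\item[(I)] For $\phi=\relu$ or $\st$ and all $q>0$,
\begin{equation}\label{eq:I}
V'(q)=\chi(q)=\kappa\sigma_w^2\,\Phi\Big(-\frac{\tau}{\sqrt q}\Big),\qquad
V''(q)=\frac{\kappa\sigma_w^2\,\tau\,p_q(\tau)}{2q}.
\end{equation}
Suppose the initialization is on the EoC, so that $V'(q^*)=1$. If $\tau=0$, every $q$ is a fixed point. If $\tau>0$, then $q^*$ is the only fixed point, $q^l$ increases to $q^*$ when $q^1<q^*$, and $q^l$ diverges exponentially when $q^1>q^*$.

\item[(II)] For $\phi=\crelu$ or $\cst$ and all $q>0$,
\begin{equation}\label{eq:II}
\chi(q)=\kappa\sigma_w^2\int_\tau^{\tau+m}p_q(x)\,dx,\qquad
\chi(q)-V'(q)=\kappa\sigma_w^2\,m\,p_q(\tau+m).
\end{equation}
On the EoC, $0<V'(q^*)<1$, and $q^l\to q^*$ geometrically whenever $q^1$ is close enough to $q^*$.
\end{enumerate}
\end{theorem}

The theorem concerns the large width limit. The findings of \citet{price} on training at finite width are experimental and are not part of it.

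The proof rests on two lines. The chain rule gives the first. The equality $(\phi')^2=\phi'$, followed by Stein's lemma $q\,\E[\phi'(X)]=\E[X\phi(X)]$, gives the second:
\begin{align}
V'(q)&=\frac{\sigma_w^2}{q}\,\E[X\phi(X)\phi'(X)],\label{eq:V}\\
\chi(q)&=\sigma_w^2\,\E[\phi'(X)]=\frac{\sigma_w^2}{q}\,\E[X\phi(X)].\label{eq:chi}
\end{align}
Both are proved from scratch in App.~\ref{app:identity}. Subtracting,
\begin{equation}\label{eq:key}
\boxed{\;\chi(q)-V'(q)=\frac{\sigma_w^2}{q}\,\E\big[X\phi(X)\,\mathbf 1\{\phi'(X)=0\}\big].\;}
\end{equation}
Since $x\phi(x)\ge0$, the sign can be read from the graph of $\phi$. A flat piece at height zero, which is what creates sparsity, contributes nothing. A flat piece at any other height, which is what clipping creates, contributes a positive amount.

\subsection{Related work}

\citet[Apps.~B and E]{price} expand $V$ in truncated Gaussian moments of orders zero, one and two. They differentiate each term, including its moving limit of integration, and then cancel. This is done separately for the unclipped and the clipped activations. \citet{dent} work from the resulting closed forms to study the choice of $q^*$.

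The closest earlier argument, and the shortest we know, goes through the formula
\begin{equation}\label{eq:smooth}
V'(q)=\chi(q)+\sigma_w^2\,\E[\phi(X)\phi''(X)]
\end{equation}
of \citet[Sec.~3]{schoenholz}. They use it to explain stability for $\tanh$, as does \citet{caesar}. It amounts to applying Stein's lemma to $\phi\phi'$ in \eqref{eq:V}. For the unclipped activations $\phi\phi'=\phi$, and that computation agrees with ours. For the clipped ones $\phi\phi'$ is discontinuous, so the lemma does not apply, and inserting the almost-everywhere value $\phi''=0$ gives the false answer $V'=\chi$. One must either justify Dirac masses in $\phi''$, or integrate piece by piece and collect boundary terms. We remove this step by transforming $\chi$ instead of $V'$. Stein's lemma is then applied only to the Lipschitz function $\phi$, in the same way in all four cases, and the sign of $\chi-V'$ is known before any integral is evaluated. This is a smaller saving than the one over the direct calculation, but it also lets the proof cover activations for which $\phi''$ is not even a measure.

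The ingredients are all known. Formula \eqref{eq:V} is the parallel susceptibility of \citet[Ch.~5]{roberts}, who also discuss fixed points that attract from one side only. \citet{pennington} use the fact that $\phi'\in\{0,1\}$ to express $\chi$ through the probability of the linear regime for ReLU and hard-tanh. The lemma is that of \citet{stein}, and its application to soft thresholding is familiar from \citet{donoho}. What we contribute is their combination into \eqref{eq:key}, which we have not seen elsewhere.

\subsection{Organisation of the paper}

Section~\ref{sec:unclipped} deduces part (I) from \eqref{eq:key}, and Section~\ref{sec:clipped} deduces part (II). Together with App.~\ref{app:identity}, these two deductions are the whole proof. Section~\ref{sec:m} and Section~\ref{sec:general} draw further consequences for the clipping level and for other activations, and Section~\ref{sec:conclusions} concludes.

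\section{Why $\relu$ and $\st$ are unstable}\label{sec:unclipped}

These activations vanish wherever they are flat, so \eqref{eq:key} gives $V'=\chi$. Their slope is $1$ with probability $\kappa\Phi(-\tau/\sqrt q)$, which gives the first formula in \eqref{eq:I}. The second is its derivative.

Now suppose the initialization is on the EoC, so that the graph of $V$ is tangent to the diagonal at $q^*$. If $\tau=0$, then $V$ is affine and hence is the identity. If $\tau>0$, then $V$ is increasing and strictly convex, so $V(q)>q$ for all $q\ne q^*$. In particular $q^*$ is the only fixed point.

For $q<q^*$ we have $q<V(q)<q^*$. An orbit that starts below $q^*$ therefore increases to a fixed point, which must be $q^*$.

For $q^1>q^*$, put $\lambda=(V(q^1)-q^*)/(q^1-q^*)>1$. Convexity gives $V(q)-q^*\ge\lambda(q-q^*)$ for all $q\ge q^1$, so by induction
\[
q^l-q^*\ge\lambda^{l-1}(q^1-q^*).
\]
This proves (I). \qed

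\medskip
The rate of divergence depends only on $\kappa$ and the sparsity $s=\mathbb P(\phi(X)=0)$ at $q=q^*$. Indeed $\chi(q^*)=\sigma_w^2(1-s)$, so $\sigma_w^2=1/(1-s)$ on the EoC. Along a divergent orbit, $q^{l+1}/q^l$ then tends to $\lim_{q\to\infty}V'(q)=\kappa/(2(1-s))$.

\section{Why clipping restores stability}\label{sec:clipped}

For $\crelu$ and $\cst$, the integrand of \eqref{eq:V} is positive when $\tau<X<\tau+m$, and that of \eqref{eq:key} is positive when $X>\tau+m$. Neither is ever negative. Hence $0<V'<\chi$, and on the EoC $0<V'(q^*)<1$.

Fix $\theta$ with $V'(q^*)<\theta<1$. By the definition of the derivative, $|V(q)-q^*|\le\theta|q-q^*|$ on some interval centred at $q^*$. An orbit that starts in this interval stays there and satisfies $|q^l-q^*|\le\theta^{l-1}|q^1-q^*|$.

It remains to read off the constants. The first formula in \eqref{eq:II} is $\sigma_w^2\,\mathbb P(\phi'(X)=1)$. For the second, $x\phi(x)=m|x|$ on each of the $\kappa$ clipped half-lines, and $xp_q(x)=-qp_q'(x)$. So \eqref{eq:key} becomes
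\[
\chi(q)-V'(q)=\frac{\kappa\sigma_w^2m}{q}\int_{\tau+m}^\infty x\,p_q(x)\,dx=\kappa\sigma_w^2\,m\,p_q(\tau+m).
\]
This proves (II). \qed

\subsection{The effect of the clipping level $m$}\label{sec:m}

\citet{price} illustrate two further effects with plots, and both follow quickly from the theorem. Fix $\tau$ and $q^*$, and for each $m$ choose $(\sigma_w,\sigma_b)$ on the EoC. This is always possible by App.~\ref{app:eoc}.

First, $V'(q^*)$ increases strictly from $0$ to $1$ as $m$ runs over $(0,\infty)$. Dividing the two formulae in \eqref{eq:II} and substituting $x=\tau+mu$ gives
\[
\frac1{1-V'(q^*)}=\int_0^1\exp\Big(\frac{2\tau m(1-u)+m^2(1-u^2)}{2q^*}\Big)\,du,
\]
and for each $u<1$ the integrand increases strictly from $1$ to $\infty$ with $m$.

Second, if $\tau>0$ and $m$ is large, then $q^*$ is not globally stable. As $m\to\infty$, the moments $\E[\phi(X)^2]$ and $\E[\phi'(X)^2]$ converge monotonically to their unclipped values. Hence $\sigma_w^2$, $\sigma_b^2$ and $V(2q^*)$ converge to their unclipped values too, and Section~\ref{sec:unclipped} gives $V(2q^*)>2q^*$ for large $m$. On the other hand, $V(q)<q$ just above $q^*$ because $V'(q^*)<1$, and also for large $q$ because $V$ is bounded. So there is a fixed point in $(q^*,2q^*)$ and another in $(2q^*,\infty)$.

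\section{Other activations with slopes zero and one}\label{sec:general}

App.~\ref{app:identity} proves \eqref{eq:V}--\eqref{eq:key} for every Lipschitz $\phi\not\equiv0$ with $\phi(0)=0$ and $\phi'\in\{0,1\}$ almost everywhere. For such $\phi$ we have $V'>0$ by \eqref{eq:V}, since $x\phi\phi'\ge0$ and $\phi^2$ is not constant. By \eqref{eq:key}, $V'\le\chi$, with equality exactly when $\phi'=1$ almost everywhere on $\{\phi\ne0\}$. The zero set of $\phi$ is an interval containing $0$, so equality means that
\[
\phi(x)=(x-a)_+-(-x-b)_+\qquad\text{for some }a,b\in[0,\infty].
\]
For these soft thresholds $V'(q)=\sigma_w^2[\Phi(-a/\sqrt q)+\Phi(-b/\sqrt q)]$. On the EoC, $V$ is therefore the identity if $a,b\in\{0,\infty\}$. Otherwise it is strictly convex, and $q^*$ is unstable as in Section~\ref{sec:unclipped}. Every other activation in the class has $0<V'(q^*)<1$, so $q^*$ is locally stable as in Section~\ref{sec:clipped}. In particular, boundedness is not needed: one flat interval at a nonzero height is enough.

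\section{Conclusions and open directions}\label{sec:conclusions}

For activations with slopes zero and one, $\chi$ averages $x\phi(x)$ over the whole line, while $V'$ omits the flat parts. This accounts both for the instability found by \citet{price} and for its removal by clipping. The identity does not cover smooth activations, for which \eqref{eq:smooth} remains the natural tool. It would be interesting to know where flat pieces should be placed to make the basin of attraction of $q^*$ large at a given sparsity, and whether the unbounded stable activations of Section~\ref{sec:general} train well at finite width.

\appendix

\section{Derivation of the identity}\label{app:identity}

Let $\phi$ be Lipschitz, with $\phi(0)=0$ and $\phi'\in\{0,1\}$ almost everywhere. All four activations qualify. Then $\phi$ is $1$-Lipschitz, and $\phi(x)$ lies between $0$ and $x$.

\emph{Proof of \eqref{eq:V}.} Write $X=\sqrt q\,Z$ with $Z$ standard normal. Almost surely, the map $r\mapsto\phi(\sqrt r\,Z)^2$ has derivative $X\phi(X)\phi'(X)/q$ at $r=q$. Its difference quotients are bounded by $Z^2$, because
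\[
\big|\phi(\sqrt r\,Z)^2-\phi(\sqrt q\,Z)^2\big|\le|\sqrt r-\sqrt q|\,(\sqrt r+\sqrt q)\,Z^2=|r-q|\,Z^2.
\]
Dominated convergence gives \eqref{eq:V}. The same bound shows that $V$ is continuous on $[0,\infty)$.

\emph{Proof of \eqref{eq:chi}.} The function $\phi p_q$ is Lipschitz and vanishes at $\pm\infty$. Its derivative $(\phi'-x\phi/q)\,p_q$ therefore integrates to zero, which is Stein's lemma. Since $(\phi')^2=\phi'$ almost everywhere, \eqref{eq:chi} follows.

Finally, $1-\phi'=\mathbf 1\{\phi'=0\}$ almost everywhere, so subtraction gives \eqref{eq:key}. \qed

\section{Background on the Edge of Chaos}\label{app:eoc}

For completeness we check two background facts, for any $\phi\not\equiv0$ as in App.~\ref{app:identity}. In this appendix $q=q^*$.

\emph{An EoC initialization exists for every $q^*>0$.} Choose $\sigma_w^2=1/\mathbb P(\phi'(X)=1)$, so that $\chi(q^*)=1$. By \eqref{eq:chi}, $q^*=\sigma_w^2\,\E[X\phi(X)]$. The condition $V(q^*)=q^*$ thus reads
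\[
\sigma_b^2=\sigma_w^2\,\E\big[\phi(X)\,(X-\phi(X))\big].
\]
The right side is nonnegative, since $\phi(x)$ lies between $0$ and $x$.

\emph{The slope of the correlation map at $1$ is $\chi(q^*)$.} This formula is due to \citet{poole}, and kinks do not affect it. The correlation map is
\[
R(\rho)=\frac{\sigma_w^2\,\E[\phi(U_+)\phi(U_-)]+\sigma_b^2}{q^*},
\]
where $U_\pm$ are centred and jointly Gaussian with variance $q^*$ and correlation $\rho$. For $\rho=1-2\varepsilon^2$, take $U_\pm=\sqrt{1-\varepsilon^2}\,X\pm\varepsilon Y$ with $Y$ an independent copy of $X$. Then
\[
\frac{R(1)-R(\rho)}{1-\rho}=\frac{\sigma_w^2}{q^*}\,\E\bigg[\Big(\frac{\phi(U_+)-\phi(U_-)}{2\varepsilon}\Big)^2\bigg].
\]
The inner quotient is at most $|Y|$ in absolute value, and it tends almost surely to $\phi'(X)Y$ as $\varepsilon\to0$. Dominated convergence gives $R'(1)=\chi(q^*)$.

\end{document}
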